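# The Price of a Small Comparison Constant in Classification with a Reject Option

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary classification in which a decision may be withheld at cost $d<1/2$. For the generalized hinge loss of Bartlett and Wegkamp, the excess risk is at most $2d$ times the excess surrogate risk. We show that no nonnegative convex surrogate with the same normalization has a smaller constant, and we determine what a small constant costs. Our test problems lie in the unit ball of $\ell_2$. They have fair-coin labels inside a slab and noiseless labels beyond a gap of width $\gamma$. Consider nonincreasing convex margin losses with a fixed exponential bound on the growth of the slope, and with constant at most $2d/\kappa$, where $\gamma\le\kappa\le1$. To reach a small fixed excess risk, the best kernel classifier based on such a loss needs $\exp(\Theta(\sqrt{\kappa/\gamma}))$ observations, up to factors polynomial in $1/\gamma$. The lower bound holds for every bounded kernel fixed in advance, however large the radius. Thus the generalized hinge loss needs $\exp(\Theta(\gamma^{-1/2}))$ observations. After one of its kinks is moved, $O(\gamma^{-4})$ suffice with the linear kernel.

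**Keywords:** comparison inequality, convex surrogate loss, kernel methods, lower bounds, Ramsey's theorem, reject option, sample complexity

## 1. Introduction

A classifier with a reject option answers an observation $X$ with $-1$, $+1$ or a refusal to guess the label $Y$. A wrong label costs $1$ and a refusal costs $d$, where $0<d<1/2$ is fixed throughout. With $\eta(x)=\mathbb P\{Y=1\mid X=x\}$, the Bayes rule rejects when $d\le\eta(x)\le1-d$ (Chow, 1970). A function $f$ and a compact interval $I$ define the classifier that reports $+1$ if $f(x)$ lies above $I$, reports $-1$ if it lies below, and rejects otherwise. We write $\mathcal E_I(f)$ for its risk minus the Bayes risk, and put
$$a=(1-d)/d,\qquad d_0=\min\{d,\,1/2-d\}.$$

Bartlett and Wegkamp (2008) choose $f$ by minimizing the sample average of $\phi_d(Yf(X))$ over a ball in a reproducing kernel Hilbert space (RKHS), where
$$\phi_d(z)=(1-z)_++(a-1)(-z)_+ .$$
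Write $L_\phi(f)=\mathbb E\phi(Yf(X))$, with infimum $L^*_\phi$ over measurable $f$. Their Theorem 2 gives, for all distributions and all $f$,
$$\mathcal E_{[-1/2,1/2]}(f)\le 2d\,\big(L_{\phi_d}(f)-L^*_{\phi_d}\big).\tag{1}$$
Their Theorem 12 bounds the expected excess $\phi_d$-risk of the minimizer by twice the approximation error of the class plus a remainder. The remainder decays quickly if $\eta(X)$ avoids $d$ and $1-d$.

We ask whether the constant in (1) can be improved, and whether a small constant is compatible with learning from few observations. For the second question we use the following problems. Let $\mathcal X$ be the unit ball of $\ell_2$ and let $0<\gamma\le1/2$. A distribution belongs to the class $\mathcal P_\gamma$ of *slab problems* if there are a unit vector $w$ and $\theta\in[0,1-\gamma]$ such that, almost surely, either
$$|\langle w,X\rangle|\le\theta\ \text{ and }\ \eta(X)=\tfrac12,\qquad\text{or}\qquad|\langle w,X\rangle|\ge\theta+\gamma\ \text{ and }\ Y=\operatorname{sgn}\langle w,X\rangle .$$
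The Bayes rule thresholds a linear function, and every other decision costs at least $d_0$ more. The margin condition of Bartlett and Wegkamp holds with every exponent. Without the reject option, the linear support vector machine (SVM) learns these problems from polynomially many observations.

Nevertheless, the SVM based on $\phi_d$ needs $\exp(\Theta(\gamma^{-1/2}))$ observations to reach a small fixed excess risk, even with the best bounded kernel, radius and rejection interval. This is the endpoint of a trade-off. Among nonincreasing convex margin losses that satisfy a growth condition, relaxing the constant from $2d$ to $2d/\kappa$ changes the exponent to $\sqrt{\kappa/\gamma}$. Polynomial sample size is possible exactly when the constant is allowed to be of order at least $1/(\gamma\log^2(1/\gamma))$.

Comparison inequalities for other convex losses with a reject option are due to Yuan and Wegkamp (2010). Grandvalet et al. (2008) study a related double hinge loss, and Cortes et al. (2016) use two scores. Frongillo and Waggoner (2021) show that consistent polyhedral surrogates always satisfy a linear inequality. Mahdavi et al. (2014) study a different trade-off, between the comparison inequality and the smoothness of the loss.

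Limits of convex losses over linear classes were found by Long and Servedio (2010) and Ben-David et al. (2012). The closest work is that of Daniely et al. (2014), who prove exponential lower bounds for learning large-margin halfspaces with arbitrary kernels, without a reject option. We borrow their idea that label noise keeps a low-degree polynomial bounded, so that it cannot change much across the margin. Their bounds hold for every fixed convex loss and so do not compare losses. They also concern learners that are guaranteed to nearly minimize the *population* surrogate risk; arguments based on overfitting are left outside their scope (see their Section 6). Our main bound applies to the empirical minimizer whether or not it overfits, and its exponent is sharp in both the gap and the loss. Our upper bound uses the kernel of Shalev-Shwartz et al. (2011), together with one-sided polynomial approximation as used for reliable learning by Kanade and Thaler (2014).

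Section 2 shows that $2d$ is optimal and introduces the losses that attain the trade-off. Section 3 states the bounds on the sample size. Section 4 shows that the same exponent governs the approximation error of Lipschitz convex surrogates with any number of scores, already in dimension polynomial in $1/\gamma$. Section 5 proves the lower bound on the sample size.

## 2. Convex Surrogates and Comparison Constants

Multiplying a loss by a number changes its constant, so a normalization is needed. We fix the value of the loss on pure noise.

**Definition 1** *A* convex surrogate *consists of convex functions $\ell_+,\ell_-:\mathcal U\to[0,\infty)$ on a Euclidean space $\mathcal U$ and a map that assigns a decision to each $u\in\mathcal U$. Put*
$$\rho_\eta=\eta\ell_++(1-\eta)\ell_-,\qquad H(\eta)=\inf_u\rho_\eta(u).$$
*We require that $H(1/2)=1$ and that the infimum is attained for $0<\eta<1$. Let $\Delta_\eta(u)$ be the expected cost of the decision at $u$ minus $\min\{\eta,1-\eta,d\}$. The* comparison constant *is the least $\Gamma\in[0,\infty]$ such that*
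$$\Delta_\eta(u)\le\Gamma\,\big(\rho_\eta(u)-H(\eta)\big)\quad\text{for all }\eta\text{ and }u.$$

Equivalently, $\Gamma$ is the best constant in an inequality of the form (1). The excess surrogate risk of $f:\mathcal X\to\mathcal U$ is $\mathbb E[\rho_{\eta(X)}(f(X))-H(\eta(X))]$.

A *margin loss* is a convex nonincreasing $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=1$, together with a threshold $\delta_\phi>0$. It defines the surrogate $\ell_\pm(u)=\phi(\pm u)$ with rejection interval $[-\delta_\phi,\delta_\phi]$.

**Proposition 2** *Every convex surrogate has $\Gamma\ge2d$.*

**Proof** The function $H$ is concave. Exchanging the labels if necessary, we may assume that it is nonincreasing on $[1/2,1]$. Fix $0<t<d_0$. Let $u_\pm$ minimize $\rho_{\eta_\pm}$, where $\eta_\pm=1-d\pm t$, and put $D_\pm=\ell_-(u_\pm)-\ell_+(u_\pm)$. Since $-D_-$ is a supergradient of $H$ at $\eta_-$, we have $D_-\ge0$. Also
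$$D_+\le\ell_-(u_+)\le H(\eta_+)/(d-t)\le1/(d-t).$$
The nonnegative numbers $R_\pm=\rho_{\eta_\pm}(u_\mp)-H(\eta_\pm)$ have sum $2t(D_+-D_-)$. Choose $\lambda\in[0,1]$ with $(1-\lambda)R_+=\lambda R_-$, and let $u=\lambda u_++(1-\lambda)u_-$. By convexity, for both signs,
$$\rho_{\eta_\pm}(u)-H(\eta_\pm)\le\frac{R_++R_-}{4}\le\frac{t}{2(d-t)}.$$
Whatever the decision at $u$, one of $\Delta_{\eta_\pm}(u)$ is at least $t$. Hence $\Gamma\ge2(d-t)$. Let $t\to0$. ■

To give up part of this constant, we move the kink of $\phi_d$ from $0$ to $\kappa-1$. For $0<\kappa\le1$, let
$$\phi_{d,\kappa}(z)=(1-z)_++(a-1)(\kappa-1-z)_+,$$
with threshold $1-\kappa/2$. Then $\phi_{d,1}=\phi_d$. The loss is still a sum of two hinges, so the quadratically constrained program of Bartlett and Wegkamp (2008) applies after one family of constraints is shifted.

**Proposition 3** *The comparison constant of $\phi_{d,\kappa}$ is $2d/\kappa$.*

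**Proof** Let $T(z)$ be the projection of $z$ on $[\kappa-1,1-\kappa]$ and let $S(z)=(z-T(z))/\kappa$. Both functions are odd, and
$$\phi_{d,\kappa}(z)=\kappa\,\phi_d(S(z))+\big(1-\kappa-T(z)\big).$$
The conditional risks of the two summands have a common minimizer. It is $1$ if $\eta>1-d$ and $1-\kappa$ if $1/2\le\eta\le1-d$, and the case $\eta<1/2$ is symmetric. So the conditional excess $\phi_{d,\kappa}$-risk at $z$ is at least $\kappa$ times the conditional excess $\phi_d$-risk at $S(z)$. Thresholding $z$ at $1-\kappa/2$ is the same as thresholding $S(z)$ at $1/2$, and (1) gives $\Gamma\le2d/\kappa$. Equality holds at $\eta=1$, $z=1-\kappa/2$. ■

Our main lower bound needs less than a linear comparison inequality.

**Definition 4** *For $0<\kappa\le1\le\Lambda$, let $\Phi(\kappa,\Lambda)$ be the set of margin losses with the following properties.*

*(C) There is a nondecreasing $\psi$, positive on $(0,1]$ and with $\psi(d/2)\ge\kappa/4$, such that $\psi(\Delta_\eta(u))\le\rho_\eta(u)-H(\eta)$ for all $\eta$ and $u$.*

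*(G) The right derivative satisfies $|\phi'(-j\delta_\phi)|\le\Lambda^j|\phi'(0)|$ for $j=1,2,\dots$.*

A comparison constant of at most $2d/\kappa$ implies (C). In particular, $\phi_{d,\kappa}\in\Phi(\kappa,a)$. The logistic, exponential and squared hinge losses satisfy square-root comparison inequalities at suitable thresholds (Yuan and Wegkamp, 2010). They therefore belong to $\Phi(\kappa,\Lambda)$ for some $\kappa$ and $\Lambda$ that depend only on $d$.

## 3. Kernel Classifiers on Slab Problems

A *kernel* is a positive semidefinite function $K$ on $\mathcal X^2$ with $K(x,x)\le1$. No continuity or invariance is assumed. Given $n$ independent observations, $\widehat f_{\phi,r}$ denotes the minimizer of $\sum_i\phi(Y_if(X_i))$ over the RKHS ball $\{\|f\|\le r\}$. If there are several minimizers, we take the one of least norm.

**Theorem 5** *Let $P\in\mathcal P_\gamma$, $\phi=\phi_{d,\kappa}$ and $I=[-1+\kappa/2,\,1-\kappa/2]$.*

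*(i) If $\kappa=\gamma$, $K(x,x')=\langle x,x'\rangle$ and $r=1/\gamma$, then $\mathbb E\,\mathcal E_I(\widehat f_{\phi,r})\le4/(\gamma^2\sqrt n)$.*

*(ii) If $0<\kappa\le1$, $0<\varepsilon\le1/2$, $K(x,x')=1/(2-\langle x,x'\rangle)$ and $r=100\gamma^{-2}(2/\varepsilon)^{6\sqrt{\kappa/\gamma}}$, then*
$$\mathbb E\,\mathcal E_I(\widehat f_{\phi,r})\le\varepsilon+\frac{4r}{\kappa\sqrt n}.$$

**Proof** The loss is $a$-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991) give $\mathbb EL_\phi(\widehat f_{\phi,r})\le L_\phi(f)+2ar/\sqrt n$ for every $f$ in the ball. By Proposition 3,
$$\mathbb E\,\mathcal E_I(\widehat f_{\phi,r})\le\frac{2d}{\kappa}\big(L_\phi(f)-L^*_\phi\big)+\frac{4r}{\kappa\sqrt n}.\tag{2}$$
Suppose that $Yf(X)\ge1$ outside the slab and $|f|\le\beta\le1$ inside it. Then
$$L_\phi(f)-L_\phi^*\le\tfrac12(a-1)(\beta-1+\kappa)_+ .$$
For (i), take $f(x)=\langle w,x\rangle/(\theta+\gamma)$ and $\beta=1-\gamma$.

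For (ii), take $\beta=\max\{1-\kappa,\varepsilon\}$. Then $(\beta-1+\kappa)_+\le\kappa\varepsilon$, so the first term of (2) is at most $\varepsilon$ for any $f$ as above. The number $v=\operatorname{arccosh}(1/\beta)$ is at most $\log(2/\varepsilon)$, and at most $2\sqrt\kappa$ if $\kappa\le1/2$. In all cases $v\le2\sqrt\kappa\log(2/\varepsilon)$.

Put $\theta'=\theta+\gamma/2$ and $\bar\gamma=\gamma/(2\theta')\le1$. Let $m$ be the least odd integer with $m\sqrt{\bar\gamma}\ge v$, and let
$$f(x)=\beta\,T_m(\langle w,x\rangle/\theta'),$$
where $T_m$ is the Chebyshev polynomial. Inside the slab, $|f|\le\beta$. Outside it,
$$Yf(X)\ge\beta T_m(1+\bar\gamma)\ge\beta T_m(\cosh\sqrt{\bar\gamma})=\beta\cosh(m\sqrt{\bar\gamma})\ge1.$$
Since $K(x,x')=\sum_l2^{-l-1}\langle x,x'\rangle^l$, the function $\langle w,\cdot\rangle^l$ has norm at most $2^{(l+1)/2}$. The absolute values of the coefficients of $T_m$ sum to at most $(1+\sqrt2)^m$. Using $m\le2+v\sqrt{2\theta'/\gamma}$ and $\sqrt{2\theta'}\log(4/\theta')\le3$, we obtain
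$$\|f\|\le\sqrt2\,(4/\theta')^m\le\sqrt2\,(8/\gamma)^2e^{3v/\sqrt\gamma}\le r.\qquad■$$

The linear function used in (i) also minimizes the ordinary hinge risk. This is why slab problems are easy for the SVM without a reject option.

Our main result is that the exponent in (ii) cannot be improved.

**Theorem 6** *There are $c>0$ and $n_0$, depending only on $d$ and $\Lambda$, with the following property. Let $0<\kappa\le1$ and*
$$n_0\le n\le\exp\big(c\sqrt{\kappa/\gamma}\big).$$
*For every kernel $K$ and every $R\in[1,\infty)$, there is a finitely supported $P\in\mathcal P_\gamma$ such that, with probability at least $0.9$,*
$$\mathcal E_I(\widehat f_{\phi,r})\ge c$$
*simultaneously for all $\phi\in\Phi(\kappa,\Lambda)$, all $r>0$ and all rejection intervals $I$ of length at least $r/R$.*

The number $R$ affects the choice of $P$, but not $c$ or the range of $n$. It can be arbitrarily large compared with $n$, so radii that permit interpolation of the sample are covered. Because the conclusion is simultaneous, the loss, the radius and both thresholds may be tuned with full knowledge of $P$.

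For a family $\mathcal L$ of margin losses, let $n^*(\mathcal L)$ be the least $N$ with the following property: for every $n\ge N$, some nonrandom choice of $\phi\in\mathcal L$, kernel, radius and interval of positive length has expected excess risk at most $\varepsilon$ throughout $\mathcal P_\gamma$. Theorem 6, together with Theorem 5 at accuracy $\varepsilon/2$, gives the trade-off.

**Corollary 7** *Fix $\Lambda\ge a$ and a sufficiently small $\varepsilon>0$. There are $c,C>0$, depending only on $d,\Lambda,\varepsilon$, such that for $\gamma\le\kappa\le1$,*
$$c\sqrt{\kappa/\gamma}-C\ \le\ \log n^*(\Phi(\kappa,\Lambda))\ \le\ \log n^*(\{\phi_{d,\kappa}\})\ \le\ C\sqrt{\kappa/\gamma}+C\log(1/\gamma).$$
*In particular, as $\gamma\to0$, we have $\log n^*(\{\phi_d\})=\Theta(\gamma^{-1/2})$, and $n^*(\Phi(\kappa,\Lambda))$ is polynomially bounded in $1/\gamma$ if and only if $\kappa=O(\gamma\log^2(1/\gamma))$.*

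**Remark 8** *The lower bound $\exp(\Omega(\gamma^{-1/2}))$ applies to every fixed loss that satisfies (C) and (G), including the logistic, exponential and squared hinge losses. To do better, the loss has to depend on $\gamma$. On the other hand, Theorem 5 uses that $\eta$ is exactly $1/2$ in the slab. We do not claim that $\phi_{d,\gamma}$ is preferable to $\phi_d$ for other distributions.*

## 4. The Approximation Error of a Hilbert Ball

The distribution in Theorem 6 is chosen after the kernel, and its dimension may be enormous. The next result uses one family of distributions for all kernels, in polynomial dimension, and allows any number of scores. It concerns the product of the comparison constant and the approximation error. This product is what remains of a bound such as (2) when $n\to\infty$.

For $\mathcal U$-valued $f$, let $\|f\|^2$ be the sum of the squared RKHS norms of its coordinates.

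**Theorem 9** *There is $c>0$, depending only on $d$, with the following property. If $\kappa\le1$ and $\gamma\le c\kappa$, there is a finite family $(P_w)$ in $\mathcal P_\gamma$, supported in dimension $\lceil\gamma^{-3}\rceil$, such that for every kernel, at least half of the $P_w$ satisfy the following. For every convex surrogate with comparison constant at most $2d/\kappa$ and with $\ell_+$ Lipschitz, every $f$ with*
$$\operatorname{Lip}(\ell_+)\,\|f\|\le\exp\big(c\sqrt{\kappa/\gamma}\big)$$
*has excess surrogate risk $S$ satisfying $(2d/\kappa)\,S\ge d_0/24$.*

Both lower bounds rest on a weighted form of Markov's inequality for polynomials. For $m\ge1$ and $0\le j\le m$, put
$$\xi_j=1-j^2/m^2,\qquad\nu_j=\frac{(j+1)^{-2}}{\sum_{i=0}^m(i+1)^{-2}}.$$
Note that $\nu_0>1/2$. Nodes at the squares are used in the same way in Špalek's (2008) dual polynomial for the OR function.

**Lemma 10** *If $0<\bar\gamma\le m^{-2}$, then every polynomial $h(t)=\sum_lh_lt^l$ satisfies*
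$$|h(1+\bar\gamma)-h(1)|\le65\,\bar\gamma m^2\Big(\sum_{j=0}^m\nu_j|h(\xi_j)|+\sum_{l>m}2^l|h_l|\Big).$$

**Proof** First let $h$ have degree at most $m$, and put $x=\bar\gamma m^2\le1$. For $j\ge1$, the Lagrange basis polynomial of the node $\xi_j$ has, at $1+\bar\gamma$, the absolute value
$$\frac{x}{j^2}\prod_{\substack{1\le i\le m\\ i\ne j}}\frac{i^2+x}{|i^2-j^2|}\le\frac{x}{j^2}\cdot\frac{2(m!)^2}{(m-j)!\,(m+j)!}\prod_{i\ge1}(1+i^{-2})\le\frac{8x}{j^2}.$$
Interpolate $h-h(1)$, and use $j^{-2}\le8\nu_j$ and $\sum_{j\ge1}j^{-2}\le4\nu_0$. This gives $|h(1+\bar\gamma)-h(1)|\le64x\sum_j\nu_j|h(\xi_j)|$.

In general, let $T=\sum_{l>m}2^l|h_l|$. The terms of degree above $m$ contribute at most $T$ at each node. They contribute at most $\bar\gamma T$ to the increment, because $(1+\bar\gamma)^l-1\le\bar\gamma2^l$. ■

**Proof** [Proof of Theorem 9] Put $\Gamma=2d/\kappa$ and $D=\lceil\gamma^{-3}\rceil$. Let $m$ be the largest integer with $10^4\gamma m^2\le d_0/(2\Gamma)$. For small $c$, we have $1\le m\le(12\gamma)^{-1/2}$ and $2^m\ge\exp(c\sqrt{\kappa/\gamma})$.

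*The distributions.* For $w$ in the cube $\{\pm D^{-1/2}\}^D$ and $0\le t\le2$, let $Q_{w,t}$ be the product measure on the cube with mean $tw/4$. Let $Q'_{w,t}$ be $Q_{w,t}$ conditioned on $|\langle w,X\rangle-t/4|\le\gamma$. By Hoeffding's inequality, this event fails with probability at most $2e^{-1/(2\gamma)}$.

The mixture $P_w$ gives weight $\nu_j/2$ to $Q'_{w,\xi_j}$ with fair-coin labels, for $0\le j\le m$. It gives weight $1/2$ to $Q'_{w,1+12\gamma}$ with label $+1$. It is a slab problem with $\theta=1/4+\gamma$.

*Reduction to one score.* Let $u_0$ minimize $\rho_{1/2}$. There is $v\in\partial\ell_-(u_0)$ with $-v\in\partial\ell_+(u_0)$, and $\|v\|\le\operatorname{Lip}(\ell_+)$. The affine function $z(u)=1-\ell_+(u_0)+\langle v,u-u_0\rangle$ satisfies $\ell_\pm\ge1\mp z$. With $s=\rho_{1/2}-1$, it follows that
$$|z|\le1+2s,\qquad\ell_+\le1-z+2s.$$
No decision is correct for both $\eta=1/2$ and $\eta=1$, so $s+\ell_+-H(1)\ge d_0/\Gamma$. Therefore $1-z-H(1)\ge d_0/\Gamma-3s$.

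Let $z_j$ and $s_j$ be the means of $z(f(X))$ and $s(f(X))$ on the $j$th noisy component. Let $z_*$ and $s_*$ be the means of $z(f(X))$ and $\ell_+(f(X))-H(1)$ on the noiseless one. Then $2S=s_*+\sum_j\nu_js_j$ and $s_*\ge1-z_*-H(1)$. Consequently
$$z_*-z_0\ge d_0/\Gamma-3s_0-s_*\ge d_0/\Gamma-12S.\tag{3}$$

*The increment is small.* Let $\Psi_l$ be the part of degree $l$ in the Fourier–Walsh expansion of $x\mapsto K(x,\cdot)$ on the cube. By Parseval's identity, $\sum_l\|\Psi_l(w)\|^2\le2$ for at least half of all $w$. Fix such a $w$. The function $F=\langle v,f\rangle$ has RKHS norm at most $2^m$, and
$$h(t):=\mathbb E_{Q_{w,t}}\,z(f(X))=z(0)+\sum_l(t/4)^l\langle F,\Psi_l(w)\rangle .$$
Thus $\sum_{l>m}2^l|h_l|\le2$. Passing from $Q_{w,t}$ to $Q'_{w,t}$ changes the mean of $F$ by at most $4\cdot2^me^{-1/(2\gamma)}$, which is at most $\gamma$ for small $c$.

We may assume that $S\le1$, since otherwise there is nothing to prove. Then $\sum_j\nu_j|h(\xi_j)|\le1+4S+\gamma\le6$, and Lemma 10 gives
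$$z_*-z_0\le2\gamma+65\cdot12\gamma m^2\cdot8\le10^4\gamma m^2\le d_0/(2\Gamma).$$
Together with (3), this proves the theorem. ■

## 5. Arbitrary Kernels, Overfitting, and the Lower Bound

Theorem 9 does not imply Theorem 6. A classifier can make correct decisions despite a large surrogate risk, and it can use a ball far larger than uniform convergence would justify. We handle both possibilities by studying the optimality conditions of the empirical minimizer.

The first lemma says that every kernel looks like a dot-product kernel on some configuration with prescribed geometry. Its first three steps are a form of the Hoeffding decomposition of spreadable arrays; see Dodos et al. (2021), who also obtain approximate spreadability from Ramsey's theorem. We give a direct proof.

**Lemma 11** *Let $K$ be a kernel, let $0<\varepsilon<1/2$, and let $(g_i,t_i)\in\{1,2,3\}\times[0,1/2]$ for $i=1,\dots,N$. There are orthonormal vectors $w_1,w_2,w_3$, distinct points $x_i\in\mathcal X$, finitely many numbers $b_l\ge0$, and $\sigma\in[\sum_lb_l,1]$, such that each of the following holds up to an error of at most $\varepsilon$:*
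$$\langle w_g,x_i\rangle=t_i\mathbf 1[g=g_i],\qquad K(x_i,x_i)=\sigma,$$
$$K(x_i,x_{i'})=b_0+\mathbf 1[g_i=g_{i'}]\sum_{l\ge1}b_l(t_it_{i'})^l\quad(i\ne i').$$

**Proof** Fix an integer $D$, large in terms of $N$ and $\varepsilon$, and an orthonormal family $(e_{j,v})$ in $\ell_2$. Identify a word $u\in\mathbb N^D$ with the unit vector $D^{-1/2}\sum_je_{j,u_j}$. The *pattern* of two words $u,u'$ is the vector $(\operatorname{sgn}(u_j-u'_j))_j\in\{-1,0,1\}^D$.

*Step 1: only the pattern matters.* Consider integers $v_1<v_1'<\dots<v_D<v_D'$. For each pattern, form a pair of words by letting $(u_j,u_j')$ be $(v_j,v_j')$, $(v_j,v_j)$ or $(v_j',v_j)$, as the pattern requires. Color the set of $2D$ integers by the resulting $3^D$ values of $K$, rounded to multiples of $1/M$. By Ramsey's theorem there is an infinite set all of whose $2D$-subsets have the same color.

Take $D$ consecutive blocks of $M+1$ elements of this set and discard the largest element of each. The product of the blocks is a copy of $\{1,\dots,M\}^D$ on which $K$ is within $1/M$ of a function of the pattern. As $M\to\infty$, these functions converge along a subsequence. The limit defines a positive semidefinite function $K^\circ$ on pairs of words. It is bounded by $1$ and depends only on the pattern. Moreover, $K$ approximates it arbitrarily well on copies of arbitrarily large grids.

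*Step 2: only the agreement set matters.* Fix two words and a position $j$. Let $V_i$ and $V'_i$ be their feature vectors for $K^\circ$ after the letter in position $j$ is replaced by $i$. Then $\langle V_i,V'_{i'}\rangle$ takes one value for $i<i'$ and one for $i>i'$. Pass to a subsequence along which both sequences converge weakly. The two iterated limits both equal the inner product of the weak limits, so the two values coincide. Hence $K^\circ(u,u')$ depends only on $Z=\{j:u_j=u'_j\}$. By Möbius inversion,
$$K^\circ(u,u')=\sum_{E\subseteq Z}c_E .$$

*Step 3: the coefficients are nonnegative.* Evaluate the quadratic form of $K^\circ$ on $\{1,\dots,M\}^D$ at a tensor product. Use the factor $(1,-1,0,\dots,0)/\sqrt2$ in the positions of $E$, and the factor $(1,\dots,1)/M$ elsewhere. The result is $\sum_{E'\supseteq E}c_{E'}M^{-|E'\setminus E|}$, which tends to $c_E$. Thus $c_E\ge0$. Put $\sigma=\sum_Ec_E\le1$.

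*Step 4: random words.* The numbers $\omega_j=\sum_{E\ni j}2^{-|E|}c_E$ have sum at most $1$. So $J=\{j:\omega_j\le D^{-1/2}\}$ omits at most $\sqrt D$ positions. Define $b_l=\sum_{E\subseteq J,\,|E|=l}c_E$.

Let $w_g$ be the constant word with letter $g$. Independently over $i$ and $j\in J$, give $x_i$ the letter $g_i$ in position $j$ with probability $t_i$. In all remaining positions, give it the private letter $i+3$. Then $\langle w_g,x_i\rangle$ has variance at most $1/D$ and mean within $D^{-1/2}$ of its target.

Words with $g_i\ne g_{i'}$ agree nowhere, so $K^\circ(x_i,x_{i'})=b_0$. If $g_i=g_{i'}$ and $i\ne i'$, the words agree in each position of $J$ independently with probability $t_it_{i'}\le1/4$, and nowhere else. Then $K^\circ(x_i,x_{i'})$ has the required mean, and its variance is at most
$$\sum_{\substack{E,E'\subseteq J\\E\cap E'\ne\emptyset}}c_Ec_{E'}4^{-|E\cup E'|}\le\sum_{j\in J}\omega_j^2\le D^{-1/2}.$$
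By Chebyshev's inequality, for large $D$ some realization meets all the requirements for $K^\circ$ with error $\varepsilon/2$. Each word then contains its private letter, so the words are distinct. Finally, move all the words to a grid on which $|K-K^\circ|\le\varepsilon/2$. This does not change their inner products. ■

On such a configuration, the Gram matrix is close to a dot-product matrix plus a diagonal matrix. This effect is familiar for smooth kernels in high dimension (El Karoui, 2010). The diagonal lets the classifier fit individual observations, and it replaces $\phi$ by a Moreau envelope of $\phi$. The next lemma shows that the properties we need survive this change, whatever the amount of smoothing.

Call the elements of $-\partial\phi(z)$ the *slopes* at $z$. For $\mu>0$, let $B(z)$ be the unique number such that $B(z)/\mu$ is a slope at $z+B(z)$. Thus $z\mapsto z+B(z)$ is the proximal map of $\mu\phi$. The function $B$ is nonnegative, nonincreasing and $1$-Lipschitz. Put
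$$\chi=1-1/a,\qquad c_1=1/(100a^2).$$

**Lemma 12** *Let $\phi\in\Phi(\kappa,\Lambda)$ and $\mu>0$. Then $B(0)>0$, and there is $\zeta\ge\chi B(0)/2$ such that $A(z)=B(\zeta z)/B(0)$ satisfies*
$$A(0)=1,\qquad A(-1)=aA(1),\qquad A(1+c_1\kappa)\ge d/2,\qquad A(-600/d)\le C_1.\tag{4}$$
*Here $C_1\ge1$ depends only on $d$ and $\Lambda$.*

**Proof** After rescaling the argument of $\phi$, we may assume that $\delta_\phi=1$. We first record two consequences of (C).

(a) *Every slope on $(1,\infty)$ is at most $1/a$ times every slope on $(-\infty,-1)$.* For $1/2<\eta<1-d$, the minimizers of $\rho_\eta$ lie in $(-\infty,1]$. So its subgradients on $(1,\infty)$ are nonnegative. Let $\eta\uparrow1-d$ and use the monotonicity of the slopes.

(b) *With $z^*=1+\kappa/8$, any two slopes $v,v'$ on $[-z^*,z^*]$ satisfy $v>dv'/2$.* Take $\eta=1-d/2$. By (C), $\rho_\eta\ge H(\eta)+\kappa/4$ on $(-\infty,1]$. For $1\le z\le z^*$, convexity and $\rho_\eta(0)=1$ give $\rho_\eta(1)-\rho_\eta(z)\le1-1/z\le\kappa/8$. So the minimizers of $\rho_\eta$ lie to the right of $z^*$, and all its subgradients at $z^*$ are negative. This is (b) for a slope $v$ at $z^*$ and a slope $v'$ at $-z^*$. The general case follows by monotonicity.

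By (b), $b:=B(0)>0$. Suppose that $B(-z)<aB(z)$ for some $z>1+ab$. Then $-z+B(-z)<-1$ and $z+B(z)>1$, which contradicts (a). By continuity, there is $\zeta\in(0,1+ab]$ with $B(-\zeta)=aB(\zeta)$. The Lipschitz property gives
$$2\zeta\ge B(-\zeta)-B(\zeta)\ge\chi b.$$

Put $\zeta'=(1+c_1\kappa)\zeta$. If $b\le\kappa/(32a)$, then $b$ and $\zeta'+B(\zeta')$ both lie in $[0,z^*]$, and (b) gives $B(\zeta')\ge db/2$. Otherwise $\kappa\zeta\le33ab$, and
$$B(\zeta')\ge B(\zeta)-c_1\kappa\zeta\ge b/a-b/(2a)\ge db/2.$$

Finally, let $M=600/d$ and recall that $1+a=1/d$. If $b>1$, then $\zeta\le b/d$, so $B(-M\zeta)\le(1+M/d)b$. If $b\le1$, then $\zeta\le1/d$. In this case (G) gives $B(-M\zeta)\le\mu\Lambda^{\lceil M/d\rceil}|\phi'(0)|$, while (b) gives $b\ge\mu d|\phi'(0)|/2$. ■

We now describe the hard problem. It uses the constants
$$p=\frac{\chi}{200},\qquad q=\frac{pd}{32C_1},\qquad t_3=\frac{\sqrt q}{4},\qquad t_1=t_2=t_3\sqrt{\frac{pd}{3000a}},$$
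and parameters $m\ge1$ and $0<\bar\gamma\le m^{-2}$. There are three *groups* $g=1,2,3$, with signs $y_1=y_3=+1$ and $y_2=-1$. Each group contains *noisy types* $(g,j)$, $0\le j\le m$, and one *clean type* $(g,*)$.

| Type $\tau$ | Level $t_\tau$ | Weight $p_\tau$ | Label |
|---|---|---|---|
| $(g,j)$, $g=1,2$ | $t_g\xi_j$ | $\nu_j$ | fair coin |
| $(3,j)$ | $t_3\xi_j$ | $q\nu_j$ | fair coin |
| $(g,*)$ | $t_g(1+\bar\gamma)$ | $p$ | $y_g$ |

The total weight $W$ lies in $[2,3]$. Write $p_\tau^y$ for $p_\tau$ times the probability of label $y$ at type $\tau$. Given finitely many $b_l\ge0$, define
$$k_1(x)=\sum_{l\ge1}b_lx^l,\qquad k(\tau,\tau')=b_0+\mathbf 1[\tau,\tau'\text{ in the same group}]\,k_1(t_\tau t_{\tau'}).$$

The heavy noise in group 1 holds down the score of its clean type. In group 3, the clean type pulls up the score of the adjacent noisy type. The next result makes this precise: the optimality conditions do not allow the three types $(2,*)$, $(3,0)$ and $(1,*)$ to be scored in the correct order.

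**Proposition 13** *There is $c_2\in(0,1)$, depending only on $d$ and $\Lambda$, with the following property. Suppose that $\bar\gamma m^2\le c_2\kappa$ and $\sum_{l\ge1}b_l\le4^m$. Let $A\ge0$ be nonincreasing and satisfy (4), and let $|\pi_\tau^y-p_\tau^y|\le qp_\tau^y$. Then no solution of*
$$G_\tau=\sum_{\tau'}k(\tau,\tau')F_{\tau'},\qquad F_\tau=\pi_\tau^+A(G_\tau)-\pi_\tau^-A(-G_\tau)\tag{5}$$
*satisfies*
$$G_{1,*}>G_{2,*}\quad\text{and}\quad G_{3,0}-G_{1,*}\le c_2\kappa\,(G_{1,*}-G_{2,*}).\tag{6}$$

Appendix A contains the proof.

**Proof** [Proof of Theorem 6]

*The distribution.* Put
$$m=\lceil\log_2n\rceil,\qquad\vartheta=(t_1^{-2}+t_2^{-2}+t_3^{-2})^{-1/2},\qquad\bar\gamma=2\gamma/\vartheta.$$
If $c$ is small, the upper bound on $n$ gives $\bar\gamma m^2\le c_2\kappa$. Apply Lemma 11 to a list containing $10n^2$ points of each type, with the group and level of that type. The accuracy $\varepsilon\le\gamma/6$ will be taken small in terms of $n$, $R$ and $c_2\kappa$ only. The distribution $P$ chooses type $\tau$ with probability $p_\tau/W$, then a uniform point of that type, and then a label as in the table.

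The vector $w=\vartheta\sum_gy_gw_g/t_g$ has norm one. At noisy points, $|\langle w,x\rangle|\le\vartheta+\gamma/2$. At clean points, $y_g\langle w,x\rangle\ge\vartheta+3\gamma/2$. Hence $P\in\mathcal P_\gamma$.

*The sample.* With probability at least $0.95$, the points $X_1,\dots,X_n$ are distinct. There are $6m+9$ possible pairs of type and label, each of probability at least $q/(12(m+1)^2)$. For $n\ge n_0$, Chebyshev's inequality shows that, with probability at least $0.95$, all their counts are within a factor $1\pm q/4$ of their means. Fix a sample with both properties, and let $\tau_i$ be the type of $X_i$.

Let $f=\widehat f_{\phi,r}$ and $I$ be as in the theorem, and suppose that $\mathcal E_I(f)<d_0q/12$. We derive a contradiction. Each of the types $(1,*)$, $(2,*)$ and $(3,0)$ has probability at least $q/6$, and at least half of its points are outside the sample. So the classifier makes the Bayes decision at some unsampled points $x^1,x^2,x^3$ of these respective types. In particular,
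$$f(x^1)-f(x^2)>r/R,\qquad f(x^3)<f(x^1).\tag{7}$$

*The Gram matrix is well conditioned.* Let $s=\sigma-b_0$, so that $s\ge\sum_{l\ge1}b_l$. Since $\|K(x^1,\cdot)-K(x^2,\cdot)\|^2\le2s+4\varepsilon$, (7) implies $s\ge1/(4R^2)$ for small $\varepsilon$. The numbers $s_\tau=\sigma-k(\tau,\tau)$ lie in $[(1-q/4)s,\,s]$. The Gram matrix $\mathbf K$ of the sample is entrywise within $\varepsilon$ of
$$\bar{\mathbf K}=\big(k(\tau_i,\tau_{i'})\big)_{i,i'}+\operatorname{diag}(s_{\tau_i}).$$
As $k$ is positive semidefinite, for small $\varepsilon$ both matrices have least eigenvalue at least $s/2$.

*Replacing $\mathbf K$ by $\bar{\mathbf K}$.* For $\lambda>0$, let $f_\lambda$ minimize $\sum_i\phi(Y_ih(X_i))+\lambda\|h\|^2/2$ over the RKHS. If the norm constraint defining $f$ has a positive Lagrange multiplier, then $f=f_\lambda$ for some $\lambda$. Otherwise $f$ is the unconstrained minimizer of least norm. Then $\|f_\lambda\|\le\|f\|$, and $f_\lambda\to f$ as $\lambda\downarrow0$. In either case we can fix $\lambda>0$ with $\|f_\lambda\|\le r$ and $\|f_\lambda-f\|\le\varepsilon r$.

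Write $f_\lambda=\sum_i\alpha_iK(X_i,\cdot)$. Optimality says that $\lambda Y_i\alpha_i$ is a slope at $Y_i(\mathbf K\alpha)_i$. Let $\bar\alpha$ solve the same penalized problem with $\bar{\mathbf K}$ in place of $\mathbf K$. Monotonicity of $\partial\phi$ gives $\langle\alpha-\bar\alpha,\mathbf K\alpha-\bar{\mathbf K}\bar\alpha\rangle\le0$. Hence
$$\frac s2\|\alpha-\bar\alpha\|_2\le\|(\bar{\mathbf K}-\mathbf K)\alpha\|_2\le n\varepsilon\|\alpha\|_2 .$$
Also $\|\alpha\|_2^2\le2r^2/s$. Put $\bar f_\tau=\sum_i\bar\alpha_ik(\tau,\tau_i)$. At every unsampled point $x$ of type $\tau$,
$$|f(x)-\bar f_\tau|\le\varepsilon r+\sqrt n\,\big(\varepsilon\|\alpha\|_2+\|\alpha-\bar\alpha\|_2\big)\le C(n,R)\,\varepsilon r.$$
The constant $C(n,R)$ does not depend on $\phi$, $r$ or $\lambda$. We choose $\varepsilon$ so that the right side is at most $c_2\kappa r/(4R)$. Then (7) gives
$$\bar f_{1,*}-\bar f_{2,*}\ge\frac r{2R},\qquad\bar f_{3,0}-\bar f_{1,*}\le\frac{c_2\kappa\,r}{2R}.\tag{8}$$

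*Reduction to (5).* Put $v=Y_i\bar\alpha_i\ge0$ and $z=Y_i\bar f_{\tau_i}$. Then $\lambda v$ is a slope at $z+s_{\tau_i}v$. Take $\mu=s/\lambda$ in Lemma 12 and put $v'=B(z)/s$, so that $\lambda v'$ is a slope at $z+sv'$. Since slopes are nonincreasing, both $v<v'$ and $s_{\tau_i}v>sv'$ are impossible. Thus
$$v'\le v\le v'/(1-q/4).$$
Let $G_\tau=\bar f_\tau/\zeta$. Summing over the observations of type $\tau$ and using the bounds on the counts, we find
$$\sum_{i:\,\tau_i=\tau}\bar\alpha_i=\frac{nB(0)}{Ws}\Big(\pi_\tau^+A(G_\tau)-\pi_\tau^-A(-G_\tau)\Big),\qquad|\pi_\tau^y-p_\tau^y|\le qp^y_\tau .$$
So $G$ solves (5) once every $b_l$ is multiplied by $nB(0)/(Ws\zeta)$. By Lemma 12, the new coefficients with $l\ge1$ sum to at most $2n/\chi$, which is at most $4^m$ for $n\ge n_0$. But (8) implies (6), contrary to Proposition 13. ■

**Remark 14** *Suppose that, on the unit sphere of $\ell_2$, the kernel is a continuous function of the inner product, as the Gaussian and polynomial kernels are. By Schoenberg (1942), it equals $\sum_lb_l\langle x,x'\rangle^l$ there, with $b_l\ge0$. The conclusion of Lemma 11 then holds exactly, with a possibly infinite series, for $x_i=t_iw_{g_i}+(1-t_i^2)^{1/2}e_i$, where all the $w_g$ and $e_i$ are orthonormal. The proofs are unchanged for such series. A single distribution in dimension $O(n^2\log n)$ therefore works for all these kernels, all radii and all intervals of positive length.*

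## Appendix A. Proof of Proposition 13

Suppose that (5) and (6) hold. Put
$$U=\max_g\,(y_gG_{g,*})_+,\qquad\omega=c_1\kappa/24,\qquad G_\circ=b_0\sum_\tau F_\tau .$$
Let $\mathcal O$ consist of the noisy types with $|G_\tau|\ge1$ and the clean types with $y_gG_{g,*}\le-1$.

*Step 1: an energy bound.* For a noisy type with $x=|G_\tau|>0$,
$$F_\tau\operatorname{sgn}(G_\tau)\le\frac{p_\tau}{2}\big((1+q)A(x)-(1-q)A(-x)\big).$$
Since $A(x)\le1\le A(-x)$, the right side is at most $qp_\tau$. If $x\ge1$, then $A(x)\le A(-x)/a$ by (4). As $q\le\chi/4$, the right side is then at most $-\chi p_\tau/4$.

For a clean type, $F_\tau G_\tau\le2pU$, and $F_\tau G_\tau<0$ if $\tau\in\mathcal O$. Since $k$ is positive semidefinite, $\sum_\tau F_\tau G_\tau\ge0$. Therefore
$$\sum_{\tau\in\mathcal O}|F_\tau G_\tau|\le3q+6pU\le6p(1+U).\tag{9}$$
Outside $\mathcal O$ we have $|F_\tau|\le2ap_\tau$, because $A(-1)\le a$. For noisy types in $\mathcal O$ we have $|F_\tau|\ge\chi p_\tau/4$. With (9), these bounds give, for every $g$,
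$$\sum_\tau|F_\tau|\le7a(1+U),\qquad\sum_j\nu_j|G_{g,j}|\le1+\frac{24p}{\chi q}(1+U).\tag{10}$$

*Step 2: the scores barely change across the gap.* The polynomial
$$h(\xi)=G_\circ+\sum_{\tau\text{ in group }g}F_\tau\,k_1(t_gt_\tau\xi)$$
takes the value $G_{g,j}$ at $\xi_j$ and the value $G_{g,*}$ at $1+\bar\gamma$. Since $2t_gt_\tau\le1/4$ and $\sum_{l\ge1}b_l\le4^m$, we have $\sum_{l>m}2^l|h_l|\le\sum_\tau|F_\tau|$. By Lemma 10 and (10), we can choose $c_2\le c_1/24$, depending only on $d$ and $\Lambda$, so that
$$|G_{g,*}-G_{g,0}|\le\omega(1+U)\qquad(g=1,2,3).\tag{11}$$

*Step 3: the heavy noise bounds $U$.* Let $g\in\{1,2\}$. If $|G_{g,0}|\ge1$, then $|F_{g,0}|\ge\chi/8$. In that case (9) and $p=\chi/200$ give $|G_{g,0}|\le(1+U)/4$. So by (11), in all cases,
$$|G_{g,*}|\le V:=\max\{1,(1+U)/4\}+\omega(1+U).$$
By (6) and (11), $G_{3,*}\le V+2\omega V+\omega(1+U)$. Since $V\le2(1+U)$, we conclude that
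$$U\le\max\{1,(1+U)/4\}+6\omega(1+U).$$
This excludes $U\ge3$. For $U<3$ it gives
$$U\le1+24\omega=1+c_1\kappa\le2.\tag{12}$$

*Step 4: the clean type dominates group 3.* By (4) and (12),
$$Q:=F_{3,*}\ge pd/4.$$
The right side of (9) is now at most $18p$. So the noisy types of group 3 with $|G_\tau|\ge600/d$ have total $|F_\tau|$ at most $18pd/600\le Q/8$. By (4), its other noisy types have total $|F_\tau|$ at most $qC_1=pd/32\le Q/8$. The function $k_1$ is nonnegative and nondecreasing on $[0,1]$, and the clean type has the largest level in its group. Hence
$$G_{3,0}-G_\circ\ge\tfrac34\,Q\,k_1\big(t_3^2(1+\bar\gamma)\big)\ge\tfrac34\,Q\,k_1(t_3^2).$$

*Step 5: the other groups stay close to $G_\circ$.* By (10) and (12), $\sum_\tau|F_\tau|\le21a$. Also $k_1(\beta x)\le\beta k_1(x)$ for $\beta,x\in[0,1]$. So for $g=1,2$,
$$|G_{g,*}-G_\circ|\le21a\,k_1(4t_1^2)\le84a\,\frac{t_1^2}{t_3^2}\,k_1(t_3^2)\le\tfrac18\,Q\,k_1(t_3^2).$$
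The last two displays give
$$G_{3,0}-G_{1,*}\ge\tfrac58\,Q\,k_1(t_3^2)\ge2\,(G_{1,*}-G_{2,*}),$$
which contradicts (6). ■
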